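# Among Log-Concave Weights, Only Power-Like Weights Keep Maximum-Weight Scheduling Diffusive

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-hop switched networks with Bernoulli arrivals, under the policy that gives weight $f(q)$ to a queue of length $q$ and serves a schedule of maximum weight. For $f(q)=q^\alpha$ with $\alpha\ge1$, the steady-state backlog at load $\rho$ is $O(1/(1-\rho))$, and Shah, Tsitsiklis and Zhong showed that its excursions are tight under diffusion scaling. We determine how far these properties extend among unbounded, subexponential, log-concave weights. Each holds in every network if and only if $f$ grows between two positive powers at every scale. For every other such weight, both fail in one network of 13 queues. This follows from lower bounds in an explicit family of networks, together with upper bounds of the same form in all networks, whose non-explicit constants depend only on the number of queues. For example, with $f(q)=qe^{q^\beta}$ and $0<\beta<1$, a network of seven queues has steady-state backlog of order $(1-\rho)^{-1/(1-\beta)}$. At critical load, its largest excursion up to time $T$ has order $T^{1/(2-\beta)}$. No network has larger exponents under these weights.

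## 1. Introduction

This paper concerns the limits of the performance guarantees available for maximum-weight scheduling in switched networks. A switched network is a set of queues together with a list of the subsets that may be served simultaneously. It is a standard model for wireless medium access and for packet switches [14, 17]. The MW-$f$ policy applies an increasing function $f$ to each queue length and serves a subset of largest total weight. The choice $f(q)=q^\alpha$ gives the MW-$\alpha$ policy.

Shah, Tsitsiklis and Zhong [12] proved that MW-$\alpha$ has exponential steady-state tails, with an exponent proportional to $1-\rho$. For $\alpha\ge1$, they also proved a maximal inequality. It makes the diffusion-scaled backlog tight, and so turns multiplicative state space collapse into full collapse. Their Lyapunov functions are built from the $(1+\alpha)$-norm and depend on the homogeneity of $q^\alpha$. Stability, in contrast, holds for a much larger class of weights. We ask whether the restriction to powers comes from the method or from the policy. Within the log-concave class, we show that it comes from the policy.

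**Related Prior Work.** Maximum-weight scheduling is due to Tassiulas and Ephremides [17]. Stability for general weights, including weights that grow faster than every power, was shown in [5]. Very slowly growing weights are used in distributed medium access [11]. Shah and Wischik [15] proved stability for logarithmic weights and showed that the associated fluid model is work-conserving.

Quantitative results have concentrated on powers. Heavy-traffic limits and collapse for MW-$\alpha$ appear in [14, 16], and sharp steady-state bounds for linear weights in [4, 8]. For linear weights, recent work gives a $\sqrt T$ bound on the backlog at time $T$ [7], and matching upper and lower bounds on its running maximum [6]. The lower bounds of [6] hold for every policy, so they do not distinguish between weights.

For concave $f$, the classical drift argument gives $\mathbb E[f(Q_{\max})]=O(1/(1-\rho))$. This controls the backlog only at level $(1-\rho)^{-1/\alpha}$ when $f(q)=q^\alpha$ with $\alpha<1$ (cf. the threshold in [13]). For logarithmic weights the level is $e^{O(1/(1-\rho))}$.

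Our upper bounds borrow an idea from reaction network theory. Craciun [2] studied polyhedral barriers for dynamics driven by the logarithm of the state. The persistence proof in [9] builds a barrier from finitely many affine functions, whose active slopes approximate that logarithm. A version with an arbitrary slope-dependent tolerance is used to prove positive recurrence in [10, Section 8]. The form of our Lemma 5.1 and its proof by induction on the dimension follow these works. We need the approximation to hold uniformly over all log-concave functions, and we prove this in full.

**Our Contributions.** We attach to each weight function a family of scales $B_k(r)$, and show that it governs the worst-case backlog in both the stationary and the transient regime.

First, for each $k$ we construct a network of $6k+1$ queues, independent of $f$. In heavy traffic its steady-state backlog is at least of order $B_k(c/(1-\rho))$. It also satisfies a converse to the maximal inequality of [12]. These lower bounds do not require log-concavity. They expose two separate defects, one of weights that grow too fast and one of weights that grow too slowly. Either defect produces excursions much larger than $\sqrt T$.

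Second, we show that for log-concave weights there are no other defects. Every network with $M$ queues obeys upper bounds of the same form, with $k$ and the other constants depending only on $M$. For logarithmic weights, this replaces the exponential level above by a polynomial in $1/(1-\rho)$.

Together, these bounds characterize the log-concave weights that have the heavy-traffic behavior of MW-$\alpha$.

**Organization of the Paper.** Section 2 describes the model and the example networks, and Section 3 states the results. Section 4 proves the lower bounds. Section 5 establishes a drift inequality, from which Section 6 derives the upper bounds. Section 7 proves the characterization, and Section 8 discusses what remains open. The Appendix proves the approximation lemma used in Section 5.

## 2. Model and Notation

### 2.1 Notation

We write $\|\mathbf x\|$ for the maximum norm and $x_{\max}=\max_i x_i$. The vectors $\mathbf e_i$ and $\mathbf 1$ are the $i$-th unit vector and the vector of ones. The symbols $\wedge$ and $\vee$ denote minimum and maximum, $x^+=x\vee0$, and $\mathbb I\{\cdot\}$ is an indicator. Scalar functions act on vectors coordinatewise. Lipschitz constants refer to $\|\cdot\|$.

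### 2.2 Switched Network Model

**The Model.** We use the model of [12]. There are $M$ queues and a set $\mathcal S\subset\{0,1\}^M$ of schedules, and each queue is served by some schedule. The queue lengths evolve by
$$\mathbf Q(\tau+1)=(\mathbf Q(\tau)-\boldsymbol\sigma(\tau))^++\mathbf a(\tau),\qquad \boldsymbol\sigma(\tau)\in\mathcal S,$$
where the $a_i(\tau)$ are independent Bernoulli variables with means $\lambda_i$. We put $Q^*(T)=\max_{0\le\tau\le T}Q_{\max}(\tau)$.

The *load* $\rho$ is the least value of $\sum_{\boldsymbol\sigma}p_{\boldsymbol\sigma}$ over nonnegative $p_{\boldsymbol\sigma}$ with $\boldsymbol\lambda\le\sum_{\boldsymbol\sigma} p_{\boldsymbol\sigma}\boldsymbol\sigma$. Throughout, $\varepsilon=1-\rho$. For $\boldsymbol\xi\ge\mathbf 0$, the definitions give
$$\boldsymbol\xi\cdot\boldsymbol\lambda\le\rho\max_{\boldsymbol\sigma\in\mathcal S}\boldsymbol\xi\cdot\boldsymbol\sigma,\qquad \max_{\boldsymbol\sigma\in\mathcal S}\boldsymbol\xi\cdot\boldsymbol\sigma\ge\|\boldsymbol\xi\|.\tag{1}$$

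**The MW-$f$ Policy.** A *weight function* is a continuous, strictly increasing, unbounded map $f:\mathbb R_+\to\mathbb R_+$ with $f(0)=0$ and $f(q+1)/f(q)\to1$ as $q\to\infty$. It is *log-concave* if $\log f$ is concave on $(0,\infty)$. This class contains all concave weight functions, all positive powers, and $qe^{q^\beta}$ for $0<\beta<1$.

The MW-$f$ policy chooses $\boldsymbol\sigma(\tau)$ to maximize $\boldsymbol\sigma\cdot f(\mathbf Q(\tau))$. Ties are broken by any rule, possibly randomized, that depends only on the current state. No constant below depends on that rule. We write $\pi$ for an arbitrary stationary distribution of $\mathbf Q(\cdot)$.

**The Scales of a Weight Function.** For real $r,k,T\ge1$, define
$$q_f(r)=\min\{q\ge r: f(q)\le2f(q-r)\},$$
$$B_k(r)=f^{-1}\big(k\,f(q_f(r))\big),\qquad Z_k(T)=\inf_{r\ge1}\max\{B_k(r),\,T/r\}.$$
Thus $q_f(r)$ is the first queue length at which the last $r$ packets account for at most half of the weight. The length $B_k(r)$ has $k$ times that weight.

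The function $B_k(r)$ is finite, nondecreasing in both arguments, and at least $r$. Hence $Z_k(T)\ge\sqrt T$, and $Z_k(T)=o(T)$ as $T\to\infty$.

**An Example: The Networks $\mathcal N_k$.** For an integer $k\ge1$, the network $\mathcal N_k$ consists of a *hub*, which is queue $0$, and $k$ *cells*. Each cell consists of two triples of queues, so $M=6k+1$. A cell can be served in two ways:

- a *pure* choice serves all three queues of one triple;
- a *mixed* choice serves any two queues from each triple.

A schedule either serves the hub alone, or makes one choice in every cell. The hub has arrival rate $\rho/2$, and every other queue has rate $\rho/3$.

Let $w_0=4k$ and $w_i=1$ for $i\ne0$. Then $\mathbf w\cdot\boldsymbol\sigma\le4k$ for every schedule, and $\mathbf w\cdot\boldsymbol\lambda=4k\rho$. So the load is at least $\rho$. Serving the hub half of the time, and making uniformly random mixed choices otherwise, gives service rates $\boldsymbol\lambda/\rho$. The load is therefore exactly $\rho$.

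## 3. Summary of Results

In this section, $K\ge2$ is a constant depending only on $k$, and $C\ge1$ is a constant depending only on $M$. Neither depends on $f$.

### 3.1 Stationary regime

**Theorem 3.1.** *Let $f$ be any weight function, and let $\mathcal N_k$ operate under MW-$f$ with $\rho\in[1/2,1)$. For every stationary distribution $\pi$ and every $r\ge1$,*
$$\mathbb P_\pi\Big(Q_0\le\tfrac12B_k(r)\Big)\le K\Big(r\varepsilon+\frac1r\Big).$$
*In particular, if $c=1/(4K)$ and $\varepsilon\le c^2$, then $\mathbb E_\pi[Q_0]\ge\frac14B_k(c/\varepsilon)$.*

**Theorem 3.2.** *Let $f$ be a log-concave weight function, and let any network with $M$ queues operate under MW-$f$ with $\rho<1$. A stationary distribution exists. Every stationary distribution $\pi$ satisfies, for all $b\ge0$,*
$$\mathbb P_\pi\big(Q_{\max}>C\,B_C(C/\varepsilon)+b\big)\le e^{-\varepsilon b/C}.$$
*Moreover, $\mathbb E_\pi[Q_{\max}]\le C\,B_C(C/\varepsilon)$.*

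Thus a tail exponent proportional to $1-\rho$ survives for every log-concave weight. The weight determines the level at which the exponential decay begins.

### 3.2 Transient regime

The next result is a converse to the maximal inequality of [12].

**Theorem 3.3.** *Let $f$ be any weight function, and let $\mathcal N_k$ operate under MW-$f$ with $\rho\in[1/2,1]$ and $\mathbf Q(0)=\mathbf 0$. For $T\ge1$, $r\ge1$ and $1\le b\le\frac12B_k(r)$,*
$$\mathbb P\big(Q^*(T)\le b\big)\le K\Big(\frac{rb}{T}+r\varepsilon+\frac1r\Big).\tag{2}$$
*Consequently, there are $c=c(k)>0$ and $T_0=T_0(f,k)$ such that $\mathbb E[Q^*(T)]\ge cZ_k(T)$ whenever $T\ge T_0$ and $\varepsilon^2T\le c$.*

**Theorem 3.4.** *Let $f$ be a log-concave weight function, and let any network with $M$ queues operate under MW-$f$ with $\rho\le1$ and $\mathbf Q(0)=\mathbf 0$. For $T\ge1$, $r\ge1$ and $b\ge0$,*
$$\mathbb P\Big(Q^*(T)>C\,B_C(r)+\frac{CT}{r}+b\Big)\le e^{-b^2/(CT)}.$$
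*Moreover, $\mathbb E[Q^*(T)]\le C\,Z_C(T)$.*

### 3.3 Consequences

Call $f$ *power-like* if there is $A>1$ such that, for all large $q$,
$$2f(q)\le f(Aq)\qquad\text{and}\qquad f(2q)\le Af(q).\tag{3}$$
Equivalently, for $q'\ge q\ge1$ the ratio $f(q')/f(q)$ lies between constant multiples of two positive powers of $q'/q$.

**Theorem 3.5.** *For a log-concave weight function $f$, the following statements about MW-$f$ are equivalent.*

- *(a) The function $f$ is power-like.*
- *(b) For every schedule set, $\varepsilon\,\mathbb E_\pi[Q_{\max}]$ is bounded over all arrival rates with $\rho<1$.*
- *(c) For every schedule set, started empty, $\mathbb E[Q^*(T)]/\sqrt T$ is bounded over all $T\ge1$ and all arrival rates with $\rho<1$.*
- *(d) In the 13-queue network $\mathcal N_2$, $\varepsilon\,\mathbb E_\pi[Q_{\max}]$ stays bounded as $\rho\uparrow1$.*
- *(e) In $\mathcal N_2$, started empty with $\rho=1-1/n$, the sequence $Q^*(n^2)/n$, $n\ge2$, is tight.*

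Statement (e) is the tightness property on which the proof of full state space collapse in [12] rests.

The table below gives the orders of growth for three weights and fixed $k$. They are computed in Section 7.

| $f(q)$ | $B_k(r)$ | $Z_k(T)$ |
|---|---|---|
| $qe^{q^\beta}$, $0<\beta<1$ | $r^{1/(1-\beta)}$ | $T^{1/(2-\beta)}$ |
| $q^\alpha$, $\alpha>0$ | $r$ | $T^{1/2}$ |
| $\log(1+q)$ | $r^k$ | $T^{k/(k+1)}$ |

**Corollary 3.6.** *In the transient statements below, the network starts empty.*

*(a) Let $f(q)=qe^{q^\beta}$ with $0<\beta<1$. In the seven-queue network $\mathcal N_1$,*
$$\mathbb E_\pi[Q_{\max}]=\Theta\big(\varepsilon^{-1/(1-\beta)}\big)\ \text{ as }\rho\uparrow1,\qquad \mathbb E[Q^*(T)]=\Theta\big(T^{1/(2-\beta)}\big)\ \text{ at }\rho=1.$$
*The upper bounds hold in every network.*

*(b) Let $f(q)=\log(1+q)$. In $\mathcal N_k$ at $\rho=1$, we have $\mathbb E[Q^*(T)]=\Omega(T^{k/(k+1)})$. In every network with $M$ queues, $\mathbb E[Q^*(T)]=O(T^{C/(C+1)})$ for $\rho\le1$, and $\mathbb E_\pi[Q_{\max}]=O(\varepsilon^{-C})$ for $\rho<1$.*

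Every excursion exponent in $(1/2,1)$ therefore occurs with seven queues. For logarithmic weights, the worst excursion exponent is below $1$ for each $M$, and tends to $1$ as $M\to\infty$.

## 4. Lower Bounds for the Networks $\mathcal N_k$

The idea is as follows. In heavy traffic, pure choices must be rare. The two triples of a cell then receive equal service, so their lengths drift apart like a random walk. MW-$f$ makes a mixed choice only if the weights of the two triples are within a factor of two. If their lengths differ by $r$, the cell must therefore have reached level $q_f(r)$. The hub has to outweigh $k$ such cells, so it must reach level $B_k(r)$.

### 4.1 The Key Lemma

We treat the two regimes together, by setting the drift of test functions approximately to zero, as in the drift method of [4]. A *pair* $(\mathbf x,\boldsymbol\sigma)$ consists of a state and a maximum-weight schedule for it. For a function $W$ of the state, write
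$$\mathcal DW(\mathbf x,\boldsymbol\sigma)=\mathbb E\big[W((\mathbf x-\boldsymbol\sigma)^++\mathbf a)\big]-W(\mathbf x).$$
A measure $\mu$ on pairs is *$\delta$-balanced* if it has mass at most one and $|\int\mathcal DW\,d\mu|\le\delta L$ for every $L$-Lipschitz function $W$.

**Lemma 4.1.** *Consider $\mathcal N_k$ with $\rho\in[1/2,1]$, and let $\mu$ be $\delta$-balanced. If $r\ge1$, $b\ge0$ and $b+1<B_k(r)$, then*
$$\mu(x_0\le b)=O(\omega),\qquad\text{where }\ \omega=r(\delta+\varepsilon)+1/r.$$
*The implied constant depends only on $k$.*

*Proof.* All implied constants in this proof depend only on $k$.

**a) Wasted service is rare.** The departure vector of a pair is $\boldsymbol\sigma\wedge\mathbf x$. Call the pair *wasteful* if $\mathbf w\cdot(\boldsymbol\sigma\wedge\mathbf x)<4k$. A pair that is not wasteful either serves the hub, or removes exactly two packets from every triple. In the latter case we call the pair *mixed*.

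The function $W=\mathbf w\cdot\mathbf x$ is $10k$-Lipschitz, and $\mathcal DW\ge-4k\varepsilon+\mathbb I\{\text{wasteful}\}$. Hence
$$\mu(\text{wasteful})\le10k(\delta+\varepsilon).\tag{4}$$

**b) The two triples of a cell are far apart.** Fix a cell, and let $D$ be the total length of its first triple minus that of its second. Let $\chi:\mathbb Z\to\mathbb R$ be the even function with $\chi(0)=0$ and
$$\chi(j+1)-2\chi(j)+\chi(j-1)=\mathbb I\{|j|\le12r\}.$$
This function is convex and $13r$-Lipschitz.

Arrivals change $D$ by a symmetric variable $Y$, with $\mathbb P(Y=1)\ge p:=\frac16(\frac23)^5$. Pairing the values $\pm i$ of $Y$ and using convexity gives
$$\mathbb E[\chi(D+Y)]-\chi(D)\ge p\,\mathbb I\{|D|\le12r\}.$$
Departures change $D$ only in wasteful pairs, and then by at most $3$. So the $78r$-Lipschitz function $W=\chi(D)$ satisfies
$$\mathcal DW\ge p\,\mathbb I\{|D|\le12r\}-39r\,\mathbb I\{\text{wasteful}\}.$$
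With (4), this yields
$$\mu(|D|\le12r)=O(\omega).\tag{5}$$

**c) The queues within a triple are close.** Fix a triple. Let $\tilde{\mathbf x}\in\mathbb R^3$ be its vector of lengths minus their mean, and let $R=\|\tilde{\mathbf x}\|_2$. Since the coordinates of $\tilde{\mathbf x}$ sum to zero, $\min_i\tilde x_i\le-R/3$.

Take the $\sqrt3$-Lipschitz function $W=\sqrt{R^2+r^2}$. If the lengths in the triple change by $\mathbf v\in\{-1,0,1\}^3$, then concavity of the square root shows that $W$ increases by at most $(\tilde{\mathbf x}\cdot\mathbf v+3/2)/W$.

The three arrival rates are equal, so arrivals contribute nothing to $\mathbb E[\tilde{\mathbf x}\cdot\mathbf v]$. Departures contribute as follows.

- If the hub is served, they contribute $0$.
- In a wasteful pair, they contribute at most $2R$.
- In a mixed pair, the omitted queue is a shortest one, because $f$ is strictly increasing. They therefore contribute $\min_i\tilde x_i\le-R/3$.

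Since $R/(3W)>1/5$ when $R\ge r$, we obtain
$$\mathcal DW\le-\tfrac15\,\mathbb I\{\text{mixed},\,R\ge r\}+2\,\mathbb I\{\text{wasteful}\}+\frac{3}{2r}.$$
Therefore
$$\mu(\text{mixed},\,R\ge r)=O(\omega).\tag{6}$$

**d) Every cell reaches level $q_f(r)$.** Let $m$ be the largest queue length in a fixed cell, and let $n=\lceil q_f(r)\rceil$. Consider a mixed pair in which this cell has $|D|>12r$ and both of its triples have $R<r$.

The means of the two triples differ by more than $4r$. Let $q$ be the largest length in the lower triple, and $q'$ the smallest length in the higher triple. Then $q'>q+2r$. The mixed choice weighs at least as much as the pure choice of the higher triple. Cancelling the two queues common to these choices gives $f(q')\le2f(q)$.

It follows that $f(q+r)\le2f(q)$, so $q+r\ge q_f(r)$. Thus $m\ge q'>q_f(r)+1>n$. By (4)–(6),
$$\mu(\boldsymbol\sigma\ne\mathbf e_0,\ m\le n)=O(\omega).$$

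Now take $W=m\wedge n$. If $\boldsymbol\sigma=\mathbf e_0$, no queue in the cell is served, and $\mathcal DW\ge\frac16\mathbb I\{m<n\}$. Otherwise $\mathcal DW\ge-\mathbb I\{m\le n\}$. Hence
$$\mu(\boldsymbol\sigma=\mathbf e_0,\ m<n)=O(\omega).\tag{7}$$

**e) The hub reaches level $B_k(r)$.** Some schedule serves a longest queue of every cell. So if $\boldsymbol\sigma=\mathbf e_0$ and every cell has $m\ge n$, then $f(x_0)\ge kf(q_f(r))$. Summing (7) over the cells gives
$$\mu\big(\boldsymbol\sigma=\mathbf e_0,\ x_0<B_k(r)\big)=O(\omega).\tag{8}$$

Finally, take $W=x_0\wedge(\lfloor b\rfloor+1)$. If $\boldsymbol\sigma\ne\mathbf e_0$, then $\mathcal DW\ge\frac14\mathbb I\{x_0\le b\}$. Otherwise $\mathcal DW\ge-\mathbb I\{x_0\le b+1\}$. Since $b+1<B_k(r)$, (8) gives $\mu(\boldsymbol\sigma\ne\mathbf e_0,\,x_0\le b)=O(\omega)$. Adding (8) completes the proof. ∎

### 4.2 Proof of Theorem 3.1

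In any network, a stationary chain satisfies
$$\mathbb E_\pi[W(\mathbf Q(1))-W(\mathbf Q(0))]=0\quad\text{for every Lipschitz }W.\tag{9}$$
This is clear for bounded $W$. The general case follows by truncating $W$ and using dominated convergence, since the increments are bounded. The stationary law of $(\mathbf Q(\tau),\boldsymbol\sigma(\tau))$ is therefore $0$-balanced.

For $r\le2$ the asserted bound is trivial, because $K\ge2$. For $r>2$ we have $\frac12B_k(r)+1<B_k(r)$, and Lemma 4.1 applies. With $r=c/\varepsilon$ and $\varepsilon\le c^2$, the bound is at most $1/2$, which gives the statement about the mean. ∎

### 4.3 Proof of Theorem 3.3

Again we may assume $r>2$. Let $\tau_b$ be the first time at which $Q_{\max}>b$, and define
$$\mu(\cdot)=\frac1T\sum_{\tau=0}^{T-1}\mathbb P\big(\tau<\tau_b,\ (\mathbf Q(\tau),\boldsymbol\sigma(\tau))\in\cdot\big).$$
Telescoping gives
$$\int\mathcal DW\,d\mu=\frac1T\,\mathbb E\big[W(\mathbf Q(\tau_b\wedge T))-W(\mathbf 0)\big].$$
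Since $\|\mathbf Q(\tau_b\wedge T)\|\le b+1\le2b$, the measure $\mu$ is $(2b/T)$-balanced. It is supported on $\{x_0\le b\}$, and its mass is at least $\mathbb P(Q^*(T)\le b)$. Lemma 4.1 now gives (2).

For the second statement, write $Z=Z_k(T)$, and take $r=2T/Z$ and $b=Z/(12K)$. Both tend to infinity with $T$, so for $T\ge T_0$ we have $r\ge6K$ and $b\ge1$. Since $T/r<Z$, the definition of $Z$ forces $B_k(r)\ge Z\ge2b$. Also $r\le2\sqrt T$. If $\varepsilon^2T\le(12K)^{-2}$, the right side of (2) is at most $1/2$. Hence $\mathbb E[Q^*(T)]\ge Z/(24K)$. ∎

## 5. MW-$f$ Policies: A Drift Inequality

From now on $f$ is log-concave. Let $F(q)=\int_0^qf$. The usual Lyapunov function $\sum_iF(x_i)$ can have large curvature at short queues, even when other queues are very long. We replace it with a piecewise affine function whose slopes are rounded versions of the weights. The rounding is chosen so that the schedule picked by MW-$f$ is exactly optimal for the rounded weights, throughout a neighborhood of the current state. We then remove the kinks by averaging over that neighborhood, a smoothing device familiar from [3].

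### 5.1 Rounding the weights

A *tolerance* is any function $\theta:[0,1]^d\to(0,\infty)$ such that $\theta(\boldsymbol\xi)\le\xi_i$ whenever $\xi_i>0$. It need not be continuous. If $\Psi$ is the maximum of finitely many affine functions, a slope is *active* at $\mathbf y$ if its affine function attains the maximum there.

**Lemma 5.1.** *Let $\theta$ be a permutation-invariant tolerance on $[0,1]^M$. There is $\eta>0$, depending only on $\theta$, with the following property. Let $f$ be any log-concave weight function, let $X>0$, and put $\phi(y)=1\wedge(f(y^+)/X)$. Then there is a maximum $\Psi$ of finitely many affine functions, with slopes in $[0,1]^M$, such that every slope $\boldsymbol\xi$ active at a point $\mathbf y\in\mathbb R^M$ satisfies*
$$\|\boldsymbol\xi-\phi(\mathbf y)\|\le\theta(\boldsymbol\xi)-\eta.$$

The proof is in the Appendix. We apply the lemma with $\kappa=1/(16M)$ and
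$$\theta(\boldsymbol\xi)=\frac\kappa4\wedge\min\Big\{\frac{\mathbf v\cdot\boldsymbol\xi}{2M}:\ \mathbf v\in\{-1,0,1\}^M,\ \mathbf v\cdot\boldsymbol\xi>0\Big\},\tag{10}$$
where an empty minimum is $+\infty$. Taking $\mathbf v=\mathbf e_i$ shows that $\theta(\boldsymbol\xi)\le\xi_i/2$ whenever $\xi_i>0$. Let $N=\lceil1/\eta\rceil$. This number depends only on $M$.

**Theorem 5.2.** *Let $f$ be a log-concave weight function, let $r\ge1$, and put $B=B_{2N}(r)$. There is a $4M$-Lipschitz function $V:\mathbb R_+^M\to\mathbb R_+$ with*
$$\frac{x_{\max}-B}{64M}\le V(\mathbf x)\le4M(x_{\max}+B),\tag{11}$$
*such that every network with $M$ queues and $\rho\le1$ satisfies, under MW-$f$,*
$$\mathcal DV(\mathbf x,\boldsymbol\sigma)\le-\frac{\varepsilon}{64M}\,\mathbb I\{x_{\max}\ge B\}+\frac{2M^2N}{r}.\tag{12}$$

### 5.2 Proof of Theorem 5.2

Put $h=r/N$, $X_j=2^jf(B)$ and $q_j=f^{-1}(X_j)$.

**a) Two consequences of log-concavity.** The ratio $F(q)/f(q)=\int_0^q\frac{f(q-u)}{f(q)}\,du$ is nondecreasing in $q$. Thus
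$$\frac{F(q)}{F(q')}\le\frac{f(q)}{f(q')}\qquad\text{for }0<q\le q'.\tag{13}$$

Beyond $q_f(r)$, the slope of $\log f$ is at most $(\log2)/r$. So for $q\ge q_f(r)$ we have $f(q+h)\le2^{1/N}f(q)\le(1+1/N)f(q)$. For $q<q_f(r)$ we have $f(q+h)\le2f(q_f(r))=X_0/N$. In either case,
$$f(q+h)-f(q)\le\eta X_j\qquad\text{whenever }j\ge0\text{ and }f(q)\le X_j.\tag{14}$$

**b) One function for each scale.** For $j\ge0$, let $\Psi_j$ be given by Lemma 5.1 with $X=X_j$, normalized by $\Psi_j(\mathbf 0)=0$. A slope $\boldsymbol\xi$ active at $\mathbf y\in\mathbb R^M_+$ satisfies
$$\Big(1\wedge\frac{f(y_i)}{X_j}\Big)-\frac\kappa4\le\xi_i\le\frac{2f(y_i)}{X_j}.\tag{15}$$
Moreover, $\xi_i=0$ if $f(y_i)<\eta X_j$. Set $c_j=F(q_j)/(4X_j)$. We claim that
$$f(y_{\max})\le\kappa X_j\ \Longrightarrow\ \Psi_j(\mathbf y)<c_j\ \Longrightarrow\ f(y_{\max})<X_j.\tag{16}$$

Integrating the upper bound in (15) gives $\Psi_j(\mathbf y)\le2MF(y_{\max})/X_j$. If $f(y_{\max})\le\kappa X_j$, then (13) bounds this by $2M\kappa F(q_j)/X_j=c_j/2$. This proves the first implication.

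For the second, suppose that $y_i\ge q_j$. On $[q_{j-1},q_j]$, the lower bound in (15) is at least $f/(2X_j)$. Since $\Psi_j$ is nondecreasing in each coordinate, (13) gives
$$\Psi_j(\mathbf y)\ge\Psi_j(q_j\mathbf e_i)\ge\frac{F(q_j)-F(q_{j-1})}{2X_j}\ge c_j.$$

**c) Summing over the scales.** Define
$$V_0(\mathbf y)=\sum_{j\ge0}\big(\Psi_j(\mathbf y)\wedge c_j\big).$$
On a bounded set, all but finitely many terms vanish. So $V_0$ is continuous, piecewise affine and nondecreasing, with $V_0(\mathbf 0)=0$. Let $J(\mathbf y)=\{j:\Psi_j(\mathbf y)<c_j\}$. For almost every $\mathbf y$,
$$\nabla V_0(\mathbf y)=\sum_{j\in J(\mathbf y)}\boldsymbol\xi^j,$$
where $\boldsymbol\xi^j$ is a slope of $\Psi_j$ active at $\mathbf y$. By (15) and (16), each coordinate of this gradient is nonnegative and at most
$$\sum_{j:\,X_j>f(y_{\max})}\frac{2f(y_{\max})}{X_j}\le4.$$

Suppose that $y_i=y_{\max}\ge B$. There is $j\ge0$ with $\kappa/2<f(y_i)/X_j\le\kappa$. For this $j$ and every slope $\boldsymbol\xi^j$ active at $\mathbf y$,
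$$j\in J(\mathbf y)\qquad\text{and}\qquad\xi^j_i\ge\frac\kappa4=\frac1{64M}.\tag{17}$$
Applying (17) along the $i$-th axis gives $V_0(\mathbf y)\ge V_0(y_i\mathbf e_i)\ge(y_{\max}-B)/(64M)$.

**d) The slopes have negative drift.** Fix a pair $(\mathbf x,\boldsymbol\sigma)$, and let $\mathbf u=\boldsymbol\lambda-\boldsymbol\sigma\wedge\mathbf x$ be its mean increment. Let $\mathbf y\in\mathbf x+[0,h]^M$ and $j\in J(\mathbf y)$, and let $\boldsymbol\xi$ be a slope of $\Psi_j$ active at $\mathbf y$. Lemma 5.1, (14) and (16) give
$$\|\boldsymbol\xi-f(\mathbf x)/X_j\|\le\theta(\boldsymbol\xi).$$

This has two consequences. First, $\xi_i=0$ whenever $x_i=0$. Second, $\boldsymbol\sigma$ maximizes $\boldsymbol\xi\cdot\boldsymbol\sigma$ over $\mathcal S$. Indeed, suppose that $\boldsymbol\sigma'\in\mathcal S$ and that $\mathbf v=\boldsymbol\sigma'-\boldsymbol\sigma$ has $\mathbf v\cdot\boldsymbol\xi>0$. Then (10) gives
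$$\mathbf v\cdot f(\mathbf x)/X_j\ge\mathbf v\cdot\boldsymbol\xi-M\theta(\boldsymbol\xi)>0,$$
which contradicts the choice of $\boldsymbol\sigma$.

By (1), it follows that $\boldsymbol\xi\cdot\mathbf u=\boldsymbol\xi\cdot(\boldsymbol\lambda-\boldsymbol\sigma)\le-\varepsilon\|\boldsymbol\xi\|$. We sum over $j\in J(\mathbf y)$ and use (17) to obtain, for almost every $\mathbf y\in\mathbf x+[0,h]^M$,
$$\nabla V_0(\mathbf y)\cdot\mathbf u\le-\frac\varepsilon{64M}\,\mathbb I\{x_{\max}\ge B\}.\tag{18}$$

**e) Smoothing.** Let $V(\mathbf x)$ be the average of $V_0$ over $\mathbf x+[0,h]^M$. Then $V$ is $4M$-Lipschitz. It satisfies (11), because $V\ge V_0$ and $h\le B$.

The gradient of $V$ is the corresponding average of $\nabla V_0$. The uniform laws on the cubes at $\mathbf x$ and $\mathbf x'$ are within total variation distance $\|\mathbf x-\mathbf x'\|_1/h$. Hence $\|\nabla V(\mathbf x)-\nabla V(\mathbf x')\|\le4\|\mathbf x-\mathbf x'\|_1/h$. Any one-step increment $\mathbf v$ has $\|\mathbf v\|_1\le M$, so
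$$V(\mathbf x+\mathbf v)-V(\mathbf x)\le\nabla V(\mathbf x)\cdot\mathbf v+2M^2/h.$$
Taking expectations and averaging (18) gives (12). ∎

## 6. Upper Bounds under MW-$f$

### 6.1 Proof of Theorem 3.2

Apply Theorem 5.2 with $r=256M^3N/\varepsilon$. Outside the finite set $\{x_{\max}<B\}$, the drift of $V$ is at most $-\gamma$, where $\gamma=\varepsilon/(128M)$. Foster's criterion gives a stationary distribution.

For the tail we use the argument of [1]. Let $\nu=4M$, and let $z$ satisfy $z+\nu\ge8MB$. By (11), $V>z+\nu$ implies $x_{\max}>B$. The drift of $V\vee z$ is therefore at most $-\gamma$ where $V>z+\nu$. It is zero where $V\le z-\nu$, and at most $\nu$ elsewhere. By (9),
$$\mathbb P_\pi(V>z+\nu)\le\frac\nu{\nu+\gamma}\,\mathbb P_\pi(V>z-\nu).$$
We iterate and use $x_{\max}\le B+64MV$. For every integer $\ell\ge0$, this gives
$$\mathbb P_\pi\big(Q_{\max}>513M^2B+512M^2\ell\big)\le\Big(1+\frac\varepsilon{512M^2}\Big)^{-(\ell+1)}.$$
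This is the tail bound, for large enough $C$. Integrating it, using $B\ge r\ge1/\varepsilon$, and enlarging $C$ gives the bound on the mean. ∎

### 6.2 Proof of Theorem 3.4

By (11) and (12), for $\tau\le T$,
$$V(\mathbf Q(\tau))\le4MB+\frac{2M^2NT}{r}+S_\tau,$$
where $S$ is the martingale part of $V(\mathbf Q(\cdot))$. It has $S_0=0$ and increments bounded by $8M$. The maximal form of the Azuma–Hoeffding inequality gives $\mathbb P(\max_{\tau\le T}S_\tau>z)\le e^{-z^2/(128M^2T)}$. The tail bound follows from $x_{\max}\le B+64MV$.

For the mean, integrate the tail bound and use $\sqrt T\le\max\{B,T/r\}$. Then take the infimum over $r$ and enlarge $C$. ∎

## 7. Proofs of Theorem 3.5 and Corollary 3.6

**Proof of Theorem 3.5.** Assume (a). For large $q\ge2r$, the slope of $\log f$ on $[q-r,q]$ is at most its average slope on $[q/4,q/2]$. By (3), this is at most $4(\log A)/q$. Hence $q_f(r)=O(r)$. Iterating the first inequality in (3) gives $B_k(r)=O(r)$ for every $k$. Now (b) follows from Theorem 3.2, and (c) follows from Theorem 3.4 with $r=\sqrt T$.

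Clearly (b) implies (d), and (c) implies (e) by Markov's inequality.

Each of (d) and (e) implies $B_2(r)=O(r)$. For (d), this follows from Theorem 3.1. For (e), choose $L\ge1$ with $\mathbb P(Q^*(n^2)\le Ln)\ge3/4$ for all $n$. Given $r\ge4K$, let $n=\lceil4K(L+1)r\rceil$. If $Ln\le\frac12B_2(r)$, then (2) would bound this probability by
$$K\Big(\frac{(L+1)r}{n}+\frac1r\Big)\le\frac12.$$
So $B_2(r)<2Ln=O(r)$.

Finally, suppose that $B_2(r)\le Ar$ for large $r$. Then $f(Ar)\ge2f(q_f(r))\ge2f(r)$. Also $q_f(r)\le Ar$, so the slope of $\log f$ beyond $Ar$ is at most $(\log2)/r$. Hence $f(2Ar)\le2^Af(Ar)$. This gives (3) with a larger constant, which is (a). ∎

**Proof of Corollary 3.6.** We verify the table.

For $f(q)=qe^{q^\beta}$, the derivative of $\log f$ is $1/q+\beta q^{\beta-1}$, so $q_f(r)=\Theta(r^{1/(1-\beta)})$. Since $f(kq)\ge kf(q)$, we have $q_f(r)\le B_k(r)\le kq_f(r)$.

For $f(q)=q^\alpha$, we have $B_k(r)=k^{1/\alpha}r/(1-2^{-1/\alpha})$.

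For $f(q)=\log(1+q)$, concavity gives $r\le q_f(r)\le2r$, and $B_k(r)=(1+q_f(r))^k-1$.

Whenever $B_k(r)=\Theta(r^p)$, we have $Z_k(T)=\Theta(T^{p/(p+1)})$. The corollary now follows from Theorems 3.1–3.4. ∎

## 8. Discussion

Among log-concave weights, stability and a tail exponent proportional to $1-\rho$ hold without exception. A backlog of order $1/(1-\rho)$ and diffusive excursions hold in all networks only for power-like weights. The logarithmic case also shows that a work-conserving fluid model [15] is compatible with excursions of order $T^{k/(k+1)}$ for arbitrarily large $k$.

Three questions remain. First, the constant $C$ comes from a compactness argument. Our bounds therefore identify the form of the worst case, but not the best $k$ for a given $M$. This matters for slowly growing weights, where $k$ enters the exponent. Second, the upper bounds assume that all queues use the same log-concave weight, and we do not know what replaces them otherwise. Third, the lower bounds concern particular networks, and leave open whether the same effects occur in input-queued switches.

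## Appendix A. Proof of Lemma 5.1

Suppose that the lemma is false. Then for each $n$ there is a function $\phi_n$ of the stated form for which the conclusion fails with $\eta=1/n$. We shall find one positive margin that works along a subsequence. Notation in this appendix is local to it.

For $u\in(0,1)$, let $g_n(u)$ be the point at which $\phi_n$ equals $u$, and put $s_n(u)=g_n(u)-g_n(u/2)>0$. By log-concavity, $v\mapsto g_n(2^v)$ is convex. Hence $s_n$ is nondecreasing, and
$$g_n(u)-g_n(v)\le\lceil\log_2(u/v)\rceil\,s_n(u)\qquad\text{for }0<v\le u.\tag{19}$$
By Helly's selection theorem and a diagonal argument, we pass to a subsequence along which $\phi_n(g_n(u)+s_n(u)z)$ converges for every rational $u\in(0,1)$ and every real $z$.

### A.1 Accurate systems

A vector is *sorted* if its coordinates are nonincreasing. Until Section A.4, all vectors $\mathbf y$ and all slopes are sorted.

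A *system* of dimension $d$ and height $t\in[0,1]$ is a finite list of affine functions on $\mathbb R^d$. Their slopes lie in $[0,t]^d$ and do not depend on $n$, while their constant terms may depend on $n$. We write $\Psi^n$ for their maximum. The system is *accurate* for a tolerance $\theta$, with *margin* $\eta\in(0,1)$, if for all large $n$, all $\mathbf y$, and all slopes $\boldsymbol\xi$ active at $\mathbf y$,
$$\|\boldsymbol\xi-\phi_n(\mathbf y)\wedge t\|\le\theta(\boldsymbol\xi)-\eta.\tag{20}$$
In particular, active slopes have $\theta(\boldsymbol\xi)\ge\eta$. A margin may always be decreased.

If an active slope has $\xi_i>0$, then (20) and $\theta(\boldsymbol\xi)\le\xi_i$ give $\phi_n(y_i)\ge\eta$. So $\Psi^n$ is constant on $\{y_1\le g_n(\eta)\}$. We normalize accurate systems by subtracting this constant. Comparing $\mathbf y$ with $\mathbf y\wedge g_n(\eta)$ then gives
$$0\le\Psi^n(\mathbf y)\le t\sum_i(y_i-g_n(\eta))^+.\tag{21}$$

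Call an accurate system *complete* if $t=0$, or if there are $u\in(0,t)$ and $K\in[0,\infty)$ such that, for all large $n$ and all $\mathbf y$,
$$\Psi^n(\mathbf y)\ge t\sum_i(y_i-g_n(u))^+-Ks_n(u).\tag{22}$$
This inequality remains true when $u$ is increased.

**Proposition A.1.** *For every dimension $d\ge0$, height $t\in[0,1]$ and tolerance $\theta$ on $[0,1]^d$, there is a complete accurate system.*

We use induction on $d$. For $d=0$, the constant $0$ is such a system, with the empty vector having norm zero. Fix $d\ge1$ and $\theta$, and assume the proposition in all smaller dimensions. Note that fixing some arguments of a tolerance gives a tolerance in the remaining arguments.

### A.2 Caps

Let $t>0$. Take a complete accurate system $\Psi'^n$ of dimension $d-1$ and height $t$ for $\theta(t,\cdot)$, with margin $\eta'<t$. Choose a rational $u<t$ for which (22) holds for this system and $u\ge\max\{\eta',\,t-\eta'/2\}$. The *cap* at height $t$ is the system with slopes $(t,\boldsymbol\xi')$ defined by
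$$\Gamma^n(\mathbf y)=t(y_1-g_n(u))+\Psi'^n(y_2,\dots,y_d)-d\,(g_n(u)-g_n(\eta')).$$
For large $n$ it has two properties.

**(C1)** *If $\Gamma^n(\mathbf y)\ge0$, then every slope attaining $\Gamma^n(\mathbf y)$ satisfies (20) with margin $\eta'/2$.*

Indeed, (21) shows that $\Gamma^n(\mathbf y)<0$ when $y_1<g_n(u)$. So $\phi_n(y_1)\ge u$, and the error in the first coordinate is at most $\eta'/2\le\theta(\boldsymbol\xi)-\eta'/2$. The other coordinates are handled by the accuracy of $\Psi'^n$.

**(C2)** *There is $K$ such that $\Gamma^n(\mathbf y)\ge t\sum_i(y_i-g_n(u))^+-Ks_n(u)$ whenever $y_1\ge g_n(u)$.*

This follows from (22) for $\Psi'^n$, together with (19).

Now add the cap to a normalized accurate system of dimension $d$ and height $t$. The maximum is nonnegative, so the result is accurate by (C1). It is still normalized, and it is complete by (C2). It therefore suffices to construct an accurate system at every height.

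### A.3 Reaching every height

At height $0$, the zero function is an accurate system. A system that is accurate at height $t$ with margin $\eta$ remains accurate at all heights in $[t,t+\eta/2]$. So if some height has no accurate system, there is a least such height $t$, and $t>0$. We obtain a contradiction by constructing an accurate system at that height.

**Rescaling.** Take the cap at height $t$, with its constants $u$ and $K$. Write $s_n=s_n(u)$, and use the coordinates $\mathbf z$ defined by $\mathbf y=g_n(u)\mathbf 1+s_n\mathbf z$. Let
$$\psi_n(z)=\phi_n(g_n(u)+s_nz)\wedge t,\qquad\psi=\lim_n\psi_n.$$
The function $\psi$ is nondecreasing and log-concave, with $\psi(0)=u$ and $\psi(-1)=u/2$. Hence $\psi(z)\le u2^z$ for $z\le-1$, and $H(z)=\int_{-\infty}^z\psi$ is finite, nonnegative and convex.

Let $z_*=\inf\{z:\psi(z)>0\}\in[-\infty,-1]$ and $a=\psi(z_*+)$. Then $a\le u<t$, and $a=0$ if $z_*=-\infty$. By log-concavity, the only possible discontinuity of $\psi$ is a jump from $0$ to $a$ at $z_*$. So $\bar\psi=\psi\vee a$ extends continuously to $[-\infty,\infty]$.

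Put $I=\int_0^\infty(t-\psi)$. By monotonicity, $\psi_n\vee a\to\bar\psi$ uniformly on every half-line $(-\infty,z]$. If $I<\infty$, then $\psi(\infty)=t$, and the convergence is uniform on $\mathbb R$.

**Minorants of $H$.** Let $z^0\in[-\infty,\infty]$, where $z^0=\infty$ is allowed only if $I<\infty$. Put $\zeta=\bar\psi(z^0)$, and define a minorant $L_\zeta$ of $H$ as follows.

- If $\zeta>a$, let $L_\zeta$ be the largest affine minorant of $H$ with slope $\zeta$. This is the tangent at $z^0$, or the asymptote if $z^0=\infty$.
- If $\zeta=a$, let $L_a(z)=a(z-z_*)^+$, interpreted as $0$ when $a=0$.

In all cases the gap $\Delta_\zeta=H-L_\zeta$ satisfies
$$\lim_{z\to z^0}\Delta_\zeta(z)=0,\qquad\Delta_\zeta(z)\ge\int_{z^0}^z(\bar\psi-\zeta)\ge0.\tag{23}$$

For each $\gamma>0$, the gap is bounded away from zero on $\{|\bar\psi-\zeta|>\gamma\}$. Indeed, $\bar\psi$ is continuous and monotone. So the range of integration in (23) then contains one of at most two fixed intervals of positive length on which $\gamma/2\le|\bar\psi-\zeta|\le\gamma$.

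**Blocks.** Let $\mathbf z^0$ be a sorted vector of such points. Put $\boldsymbol\zeta=\bar\psi(\mathbf z^0)$ and $\Delta_{\boldsymbol\zeta}(\mathbf z)=\sum_i\Delta_{\zeta_i}(z_i)$. Let $j$ be the number of coordinates with $\zeta_i>a$.

Take a complete accurate system $\Psi^n_{\boldsymbol\zeta}$ of dimension $d-j$ and height $a$ for the tolerance $\theta(\zeta_1,\dots,\zeta_j,\cdot)$. If $j\ge1$, it exists by the induction hypothesis. If $j=0$, it exists by the minimality of $t$ and Section A.2. Decrease its margin $\eta_{\boldsymbol\zeta}$ so that $\eta_{\boldsymbol\zeta}<\zeta_j-a$ if $j\ge1$, and $\eta_{\boldsymbol\zeta}<a$ if $a>0$.

For every $v\in(0,a)$, the jump of $\psi$ at $z_*$ gives $(g_n(v)-g_n(u))/s_n\to z_*$. In particular, $s_n(v)=o(s_n)$. Therefore (21) and (22) yield, uniformly in $\mathbf y$,
$$\Psi^n_{\boldsymbol\zeta}(y_{j+1},\dots,y_d)/s_n=\sum_{i>j}L_a(z_i)+o(1).$$
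This is also true, trivially, when $a=0$.

Choose $\beta_{\boldsymbol\zeta}>0$ so small that
$$\Delta_{\boldsymbol\zeta}(\mathbf z)\le2\beta_{\boldsymbol\zeta}\ \Longrightarrow\ \|\bar\psi(\mathbf z)-\boldsymbol\zeta\|\le\eta_{\boldsymbol\zeta}/4.\tag{24}$$
The *block* at $\boldsymbol\zeta$ is the system of height $t$ defined by
$$\Gamma^n_{\boldsymbol\zeta}(\mathbf y)=s_n\Big(\beta_{\boldsymbol\zeta}+\sum_{i\le j}L_{\zeta_i}(z_i)\Big)+\Psi^n_{\boldsymbol\zeta}(y_{j+1},\dots,y_d).$$
Its slopes in $\mathbf y$ are $(\zeta_1,\dots,\zeta_j,\boldsymbol\xi')$, where $\boldsymbol\xi'$ is a slope of $\Psi^n_{\boldsymbol\zeta}$. Uniformly in $\mathbf y$,
$$\Gamma^n_{\boldsymbol\zeta}(\mathbf y)/s_n=\sum_iH(z_i)+\beta_{\boldsymbol\zeta}-\Delta_{\boldsymbol\zeta}(\mathbf z)+o(1).\tag{25}$$

**Covering.** We have $tz^+-H(z)\ge-H(0)$ for all $z$. So (C2) gives, for $z_1\ge0$,
$$\Gamma^n(\mathbf y)/s_n\ge\sum_iH(z_i)+\int_0^{z_1}(t-\psi)-dH(0)-K.\tag{26}$$
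If $I=\infty$, choose a finite $\bar z\ge0$ with $\int_0^{\bar z}(t-\psi)\ge dH(0)+K$. If $I<\infty$, put $\bar z=\infty$.

The sorted vectors in $[-\infty,\bar z]^d$ form a compact set. By (23), each point $\mathbf z^0$ of this set has a neighborhood whose finite points satisfy $\Delta_{\boldsymbol\zeta}<\beta_{\boldsymbol\zeta}/2$. Choose a finite subcover.

Our system consists of the corresponding blocks together with the cap. By (25) when $z_1\le\bar z$, and by (26) otherwise, its maximum satisfies
$$\Psi^n(\mathbf y)\ge s_n\sum_iH(z_i)\ge0\tag{27}$$
for all large $n$ and all $\mathbf y$.

**Accuracy.** Active slopes from the cap are accurate by (27) and (C1). Suppose that a slope $\boldsymbol\xi$ from the block at $\boldsymbol\zeta$ is active at $\mathbf y$. For large $n$, (25) and (27) force $\Delta_{\boldsymbol\zeta}(\mathbf z)\le2\beta_{\boldsymbol\zeta}$, so (24) applies.

If $I=\infty$, comparing (25) with (26) bounds $z_1$ by a constant independent of $n$ and $\mathbf y$. Thus, whether or not $I$ is finite, the coordinates of $\mathbf z$ lie in a fixed set on which $\psi_n\vee a\to\bar\psi$ uniformly. Write $\mathbf p=\phi_n(\mathbf y)\wedge t$. For large $n$, we obtain
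$$|(p_i\vee a)-\zeta_i|\le\eta_{\boldsymbol\zeta}/2\qquad\text{for all }i.$$

The last $d-j$ coordinates of $\boldsymbol\xi$ form an active slope of $\Psi^n_{\boldsymbol\zeta}$. Hence $\theta(\boldsymbol\xi)\ge\eta_{\boldsymbol\zeta}$, and $|\xi_i-(p_i\wedge a)|\le\theta(\boldsymbol\xi)-\eta_{\boldsymbol\zeta}$ for $i>j$. There are two cases.

- For $i\le j$, the condition $\eta_{\boldsymbol\zeta}<\zeta_j-a$ forces $p_i>a$. So $|\xi_i-p_i|\le\eta_{\boldsymbol\zeta}/2\le\theta(\boldsymbol\xi)-\eta_{\boldsymbol\zeta}/2$.
- For $i>j$, we have $p_i\le a+\eta_{\boldsymbol\zeta}/2$. So $p_i$ is within $\eta_{\boldsymbol\zeta}/2$ of $p_i\wedge a$, and again $|\xi_i-p_i|\le\theta(\boldsymbol\xi)-\eta_{\boldsymbol\zeta}/2$.

There are finitely many blocks, so the system is accurate with a positive margin. This contradicts the choice of $t$ and proves Proposition A.1. ∎

### A.4 Completing the Proof of Lemma 5.1

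Take an accurate system of dimension $M$ and height $1$, with margin $\eta$. Enlarge it by including all coordinate permutations of each of its affine functions.

Let a slope $\boldsymbol\xi$ of the enlarged system be active at an arbitrary $\mathbf y\in\mathbb R^M$. Then $y_i>y_l$ implies $\xi_i\ge\xi_l$, since otherwise exchanging these two coordinates of $\boldsymbol\xi$ would increase the value. So one permutation sorts both $\boldsymbol\xi$ and $\mathbf y$, and the sorted slope is active at the sorted point in the original system.

Since $\theta$ is permutation-invariant, (20) gives $\|\boldsymbol\xi-\phi_n(\mathbf y)\|\le\theta(\boldsymbol\xi)-\eta$ for all large $n$ in our subsequence. Once $1/n<\eta$, this contradicts the choice of $\phi_n$. ∎
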